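# Minimax Limits of Local Multiplicative Bias Correction with a Gamma Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local multiplicative bias correction estimates a density on $[0,\infty)$ by a parametric start times a locally fitted correction factor. With two local parameters the asymptotic mean integrated squared error (MISE) has order $n^{-4/5}$, and an even number $q$ of parameters formally gives $n^{-2q/(2q+1)}$. We ask whether any estimator can deliver these rates over the densities for which the MISE formula promises them. We take a gamma start with shape at least one, and we bound the correction factor and the integrated squared bias coefficient.

For the log linear model the minimax rate is $n^{-4/5}$. For log polynomial models with $q\ge3$ parameters it is only $(\log n)^{-1/k}$, where $k$ is the largest even integer smaller than $q$. We find the exact constant when the bias bound grows slowly. If the correction factor is also at least $n^{-a}$, with $0<a<q$, the rate exponent is $\min\{2q/(2q+1),1-a/q\}$. If the local model is the $p$th power of a polynomial, with $p\ge1$ and $q\in\{3,4\}$, the nominal rate holds up to logarithms when $p<q-1/2$, and no estimator is uniformly consistent otherwise.

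*Key words and phrases:* semiparametric density estimation, local likelihood, parametric start, minimax lower bound, exact constant.

*JEL Classification:* C13, C14.

## 1 Introduction

A gamma density often gives a useful first description of claim sizes or incomes, and the data can then be used to repair it. Hagmann and Scaillet (2003) (H&S) do this by local multiplicative bias correction (LMBC). They fit the start by maximum likelihood and then fit a small local model to the ratio of the true density to the start. Their method joins the proposals of Hjort and Glad (1995), Hjort and Jones (1996) and Loader (1996) to the gamma kernel of Chen (2000). The estimator that they recommend has a gamma start and a log linear local model.

Their global result is a MISE formula of order $n^{-4/5}$. It depends on the density only through a variance integral and an integrated squared bias coefficient. H&S point out that further local parameters reduce the order of the bias, and they propose polynomial and log polynomial local models of arbitrary degree. With a cubic fit, the same calculation gives $n^{-8/9}$ for either model.

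We determine how far the formula can be improved in this way. For each local model we collect the densities whose correction factor and integrated squared bias coefficient are bounded, and we compute the minimax MISE over this class. For a gamma start with shape at least one, the main cases are as follows.

| Local model | MISE formula | Minimax MISE |
|---|---|---|
| exp(linear) | $n^{-4/5}$ | $n^{-4/5}$ |
| cubic | $n^{-8/9}$ | $n^{-8/9}$ |
| (cubic)$^p$, $1<p<7/2$ | $n^{-8/9}$ | $n^{-8/9}$ up to logarithms |
| (cubic)$^p$, $p\ge7/2$ | $n^{-8/9}$ | does not tend to zero |
| exp(cubic) | $n^{-8/9}$ | $(\log n)^{-1/2}$ |

The rate of H&S is therefore optimal among all estimators, while its log polynomial extension cannot be attained by any estimator. The failure is not only one of uniformity. Every sequence of estimators has nearly logarithmic risk, along a subsequence, at some fixed smooth positive density in the class. We also show how small the correction factor may become before the nominal rate is lost.

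The closest earlier work is Hall and Tao (2002). They show that the integrated squared bias of a local log linear fit lies between one and four times that of the ordinary kernel estimator. For fits of higher degree they show that either method can be arbitrarily better than the other. These results compare the bias constants of two estimators. Ours concern the actual risk of every estimator, with matching upper bounds. Our proof for the log linear model uses a localized form of the integration by parts behind their comparison.

Minimax results for asymmetric kernels are given by Bertin and Klutchnikoff (2011) and Ouimet (2026). They study particular estimators over Hölder classes, where the minimax rate is the classical one. For power models with three parameters, our bias functional is a weighted version of the energy dissipation of the thin film equation. Parabolic droplets are familiar in that literature, and our threshold $p=5/2$ is the upper endpoint in the inequalities of Bernis (1996); see also Grün (2001). We give a direct argument which also covers four parameters.

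Section 2 defines the classes, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2 Local models and their MISE formula

Let $X_1,\dots,X_n$ be independent with density $f=f_0r$. Throughout, $f_0$ is a fixed gamma density with shape $\alpha\ge1$ and arbitrary scale. With $T(x)=(1,x,\log x)^\top$ we require
$$\int Tf_0\,r=\int Tf_0. \tag{2.1}$$
This says that $f$ integrates to one and that $f_0$ is its pseudo true gamma density. Thus $f_0$ is the start selected by maximum likelihood in large samples.

A local model with $q\ge2$ parameters has the form
$$r(t,\theta)=G\{\theta_1+\theta_2(t-x)+\dots+\theta_q(t-x)^{q-1}\}.$$
We consider the power links $G(y)=y^p$, $1\le p<\infty$, and the link $G(y)=e^y$, which we label $p=\infty$. The cases $p=1$ and $p=\infty$ are Examples 1 and 2 of H&S. Put $g=G^{-1}(r)$ and
$$\Delta r=G'(g)\,g^{(q)},\qquad B(r)=\int_0^\infty x^qf_0^2\,(\Delta r)^2,\qquad V(r)=\int_0^\infty x^{-1/2}f .$$
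Here $\Delta r$ is the difference between the $q$th derivative of $r$ and that of the local model which matches all lower derivatives. For $p=\infty$ it equals $r(\log r)^{(q)}$.

For even $q$ and a gamma kernel with smoothing parameter $b$, the usual formal expansion of the local likelihood gives a bias proportional to $(bx)^{q/2}f_0\Delta r$. The variance is proportional to $f/(n\sqrt{bx})$. Integrating and optimizing over $b$ gives
$$MISE^{**}=c_q\,V(r)^{2q/(2q+1)}B(r)^{1/(2q+1)}\,n^{-2q/(2q+1)}. \tag{2.2}$$
For $q=2$ this is the formula in Section 4.5 of H&S. For odd $q$ we simply regard $B$ as the corresponding measure of roughness. No proof below uses (2.2).

Fix $M>1$. For $Q>0$, let $\mathcal F_{q,p}(Q)$ be the set of densities $f_0r$ such that
$$r\in C^q(0,\infty),\qquad 0<r\le M,\qquad (2.1)\text{ holds},\qquad B(r)\le Q .$$
On this class $V$ is bounded, so (2.2) is uniformly $O(n^{-2q/(2q+1)})$. The minimax risk is
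$$R_n(q,p,Q)=\inf_{\hat f}\ \sup_{f\in\mathcal F_{q,p}(Q)}E_f\int(\hat f-f)^2,$$
where $\hat f$ ranges over all estimators, including those that use $f_0$, $M$ and $Q$. The letters $c,C$ denote positive constants which do not depend on $n$ or on the member of the class.

## 3 Minimax results

### 3.1 Log linear and polynomial corrections

**Proposition 1** *For all $q\ge2$, $1\le p\le\infty$ and $Q>0$, we have $R_n(q,p,Q)\ge c\,n^{-2q/(2q+1)}$. This is the exact order of $R_n$ if $p=1$, and also if $(q,p)=(2,\infty)$.*

In these cases (2.2) correctly describes the difficulty of the problem.

### 3.2 Log polynomial corrections

For $q\ge3$, let $k$ be the largest even integer smaller than $q$. Define
$$\kappa_k=\sup\Big\{\int_{\mathbb R}e^{-2P}:\ P\ge0\text{ a monic polynomial of degree }k\Big\},$$
$$A=\sup\Big\{M\int f_0^2\,(M-\rho):\ \rho\text{ measurable},\ 0\le\rho\le M,\ \rho\text{ satisfies }(2.1)\Big\}.$$
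The constant $\kappa_k$ is finite, because $P(t)$ is at least the $k$th power of the distance from $t$ to the real parts of its roots. Also $M(M-1)\int f_0^2\le A\le M^2\int f_0^2$.

**Proposition 2** *Let $q\ge3$.*

*(i) For every fixed $Q>0$, $R_n(q,\infty,Q)\asymp(\log n)^{-1/k}$.*

*(ii) If $Q_n\to\infty$ and $\log Q_n=o(\log n)$, then*
$$R_n(q,\infty,Q_n)\sim\frac{\kappa_kA}{2\,(q\log n)^{1/k}} .$$
*The histogram with bin width $(\log n)^2/n$ attains this value, as well as the rate in (i).*

*(iii) For every $Q>0$, every sequence of estimators $\hat f_n$ and every positive sequence $\eta_n\to0$, there is an $f\in\mathcal F_{q,\infty}(Q)\cap C^\infty(0,\infty)$ such that*
$$E_f\int(\hat f_n-f)^2\ge\eta_n(\log n)^{-1/k}\quad\text{for infinitely many }n.$$

**Example 1** For the log cubic model, $q=4$, $k=2$ and $\kappa_2=\sqrt{\pi/2}$. In the setting of (ii), formula (2.2) promises $n^{-8/9+o(1)}$. The minimax risk is asymptotic to $A\sqrt{\pi/(32\log n)}$.

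The reason is that a log polynomial model with three or more parameters contains normal bumps of every width $\sigma$, and these add nothing to $B$. Joining such bumps at height $\varepsilon$ adds about $\varepsilon^2\sigma^{-2q}$ per unit length. Bumps narrower than $1/n$ cannot be located from the data, and they can be joined at a height near $n^{-q}$. A normal bump falls that far within a multiple of $\sqrt{\log n}$ standard deviations. Undetectable bumps can therefore fill a fraction of order $(\log n)^{-1/2}$ of an interval. A log linear model contains no bumps, which is why Proposition 1 is different.

### 3.3 Correction factors bounded from below

The construction above needs deep valleys. The next result gives the required depth.

**Proposition 3** *Let $q\ge3$, $Q>0$ and $0<a<q$. Let $R_n^a$ be the minimax risk over the members of $\mathcal F_{q,\infty}(Q)$ with $r\ge n^{-a}$. For large $n$,*
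$$c\,(\log n)^{-5/2}n^{-s}\le R_n^a\le C(\log n)^2n^{-s},\qquad s=\min\Big\{\frac{2q}{2q+1},\,1-\frac aq\Big\}.$$

**Example 2** For the log cubic model the exponent $8/9$ survives exactly when $a\le4/9$. The exponent improves on $4/5$ exactly when $a<4/5$.

### 3.4 Power corrections

An even power of a polynomial also gives nonnegative estimates, so it is natural to ask whether power links avoid the problem.

**Proposition 4** *Let $Q>0$.*

*(i) If $q\in\{3,4\}$ and $1\le p<q-1/2$, then $R_n(q,p,Q)\le C(\log n)^2n^{-2q/(2q+1)}$ for $n\ge2$.*

*(ii) If $q\ge3$ and $q-1/2\le p<\infty$, then $\liminf_nR_n(q,p,Q)>0$.*

For instance, the rate $n^{-8/9}$ promised by a squared cubic is attainable up to logarithms. The same promise for the fourth power of a cubic does not even ensure uniform consistency.

## 4 Concluding remarks

Among log polynomial corrections with at least two parameters, only the log linear one has a bias functional which, together with an upper bound on $r$, guarantees a polynomial rate. A higher order guarantee needs a different link or a further condition, such as the lower bound of Proposition 3.

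These results do not contradict the pointwise expansions of H&S, and they do not say that log cubic fitting performs badly at a given well behaved density. They show that the integrated expansion is not a risk bound. Our upper bounds use projection, histogram and least squares estimators, and we do not claim that LMBC itself attains them. We leave open the exact constant in Proposition 2 for fixed $Q$, and the power links $1<p<q-1/2$ for $q\ge5$.

## 5 Appendix

### 5.1 Embedding a profile in the class

For each link, the chain rule writes $\Delta r$ as a fixed linear combination of terms
$$r^{1-i}\,r^{(j_1)}\cdots r^{(j_i)},\qquad j_1,\dots,j_i\ge1,\quad j_1+\dots+j_i=q. \tag{5.1}$$
Suppose that $r=\varepsilon+u^q$, where $u\ge0$ is bounded together with its first $q$ derivatives. Then $|r^{(j)}|\le Cu^{q-j}\le Cr^{1-j/q}$, and (5.1) gives
$$|\Delta(\varepsilon+u^q)|\le C\quad\text{uniformly in }\varepsilon>0. \tag{5.2}$$

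Let $I_0\subset(0,\infty)$ be a compact interval. The components of $T$ are linearly independent on $I_0$. Hence there is a smooth $\mathbb R^3$-valued function $\varphi$, supported inside $I_0$, for which $\int f_0T\varphi^\top$ is the identity matrix. For bounded $\rho$ put
$$d(\rho)=\int Tf_0(1-\rho),\qquad \rho^\sharp=\rho+\varphi^\top d(\rho).$$
Then $\rho^\sharp$ satisfies (2.1).

Call $r$ *regular* if it is smooth, satisfies (2.1), is constant for large $x$, and has $\inf r>0$, $\sup r<M$ and $B(r)<Q$. The function $r\equiv1$ is regular.

Let $S$ be a finite union of compact intervals disjoint from $I_0$. A *profile* with floor $\varepsilon$ and height $m$ is a smooth function $v:S\to[\varepsilon,m]$ which equals $\varepsilon$ near $\partial S$. Its *cost* is $\int_S(\Delta v)^2$.

**Lemma 1** *In each of the following cases, every profile $v$ with sufficiently small floor and cost extends to a regular function $r_v\ge\varepsilon$, with $r_v\ge c$ on $I_0$. For two profiles with the same floor, $r_v-r_{\tilde v}$ vanishes outside $S\cup I_0$ and is bounded in absolute value by $C\int_S|v-\tilde v|$ on $I_0$.*

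*(a) $Q>0$ and a regular $r$ are given, $\tau$ is sufficiently large, $I_0=[1,2]$, $S=[\tau+1,\tau+2]$ and $m=1$. In this case $r_v=r+\varphi^\top d$ on $(0,\tau]$, with $|d|\le M\int_\tau^\infty|T|f_0$.*

*(b) $\eta>0$ is given, and $I_0$, $S$ and $m<M$ are suitably chosen, with $m^2\int_Sf_0^2>A-\eta$. In this case we require that $Q\ge Q(\eta)$ and that $\int_Sv$ be sufficiently small.*

*Proof.* (a) Let $\lambda$ be the value of $r$ for large $x$. Take a smooth $u:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Put $\rho=r$ on $(0,\tau]$, $\rho=v$ on $S$, and $\rho=\varepsilon+(\lambda-\varepsilon)u(x-\tau)^q$ elsewhere. Set $r_v=\rho^\sharp$. The bound on $d=d(\rho)$ follows from $d(r)=0$. By (5.1) and (5.2),
$$B(r_v)\le B(r)+C_r|d|+C\int_\tau^{\tau+1}x^qf_0^2+C\int_S(\Delta v)^2 .$$
This is less than $Q$ for large $\tau$ and small cost. The other claims hold because $d$ is small and affine in $v$.

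(b) Take a feasible $\rho$ with $M\int f_0^2(M-\rho)>A-\eta/2$. Put $\rho_1=(1-\zeta)\rho+\zeta$ and $m=(1-\zeta)M+\zeta$. Then $\zeta\le\rho_1\le m<M$ and $d(\rho_1)=0$. Choose $\zeta>0$ and $I_0$ so small that
$$m\int_{I_0^c}f_0^2(m-\rho_1)>A-\eta .$$

Partition a large compact part of $(0,\infty)\setminus I_0$ into short intervals. Inside each, choose a subinterval whose relative length is the average of $1-\rho_1/m$ over that interval. Let $S$ be the union of those of positive length. Let $\rho_2$ equal $0$ on $S$, $\rho_1$ on $I_0$ and $m$ elsewhere. The functions $Tf_0$ and $f_0^2$ are continuous and integrable. As the compact part grows and the mesh shrinks, we therefore have
$$d(\rho_2)\to0,\qquad m^2\int_Sf_0^2\to m\int_{I_0^c}f_0^2(m-\rho_1).$$

Now approximate $\rho_2$, boundedly and almost everywhere, by $u^q$. We can take $u\ge0$ smooth and constant near $0$ and $\infty$, with $u^q\le m$, $u=0$ on $S$ and $u^q\ge\zeta$ on $I_0$. We can thus fix $S$ and $u$ so that $m^2\int_Sf_0^2>A-\eta$ and $|\varphi^\top d(u^q)|<\frac12\min(\zeta,M-m)$.

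Define $r_v$ by applying $\sharp$ to the function equal to $v$ on $S$ and to $\varepsilon+u^q$ elsewhere. Its vector $d$ is $d(u^q)+O(\varepsilon+\int_Sv)$. By (5.1) on $I_0$ and (5.2) outside $S\cup I_0$, $B(r_v)$ is bounded by a constant depending on $\eta$. The remaining claims follow as in (a). ∎

### 5.2 Lower bounds

We use two devices. The first is Assouad's lemma (Tsybakov 2009, Theorem 2.12). Let $f_\omega$, $\omega\in\{0,1\}^N$, be densities, and let $J_1,\dots,J_N$ be disjoint cells such that $f_\omega$ on $J_i$ depends only on $\omega_i$. Suppose that changing $\omega_i$ changes $f_\omega$ by at least $\delta$ in squared $L_2(J_i)$ distance, and by at most $1/n$ in squared Hellinger distance. Then the minimax risk is at least $cN\delta$.

The second device applies to very short cells. Let $J_i\subset S$ be disjoint cells of length $w$, with $nw\to0$. Let $v$ be a random profile covered by Lemma 1, with a fixed floor. Suppose that its restrictions to the cells are independent and that it is nonrandom elsewhere. Then the risk of any estimator, averaged over $f=f_0r_v$, is at least
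$$(1-o(1))\sum_i\int_{J_i}f_0^2(x)\operatorname{Var}v(x)\,dx. \tag{5.3}$$

To see this, condition on $v$ outside $J_i$. By Lemma 1, the possible densities have a common nonnegative minorant of mass at least $1-Cw$. Their $n$-fold products then have a common minorant of mass at least $(1-Cw)^n$. For each fixed sample, the average of $\int_{J_i}(\hat f-f_0v)^2$ is at least $\int_{J_i}f_0^2\operatorname{Var}v$. Integrating against the minorant and summing over $i$ gives (5.3).

**Proposition 1.** Take $I_0=[1,2]$, and place about $1/h$ cells of length $h=n^{-1/(2q+1)}$ in $[3,4]$, with left endpoints $x_i$. For a nonzero smooth $\psi$ supported in $(0,1)$, put
$$r_\omega=\Big\{1+c_1h^q\sum_i\omega_i\psi\big((x-x_i)/h\big)\Big\}^\sharp .$$
By (5.1), $B(r_\omega)\le Cc_1^2$. Changing one coordinate gives squared $L_2$ and Hellinger distances of order $c_1^2h^{2q+1}$ on its cell, and $O(c_1^2h^{2q+2})$ on $I_0$. For small $c_1$, Assouad's lemma gives the bound $ch^{2q}$. Since $r_\omega\ge1/2$, this bound also holds for $R_n^a$.

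**Bumps for the exponential link.** Let $\Psi$ be smooth and nondecreasing, with $\Psi(y)=0$ for $y\le0$ and $\Psi(y)=y$ for $y\ge1$. Let $P\ge0$ be a monic polynomial of positive even degree less than $q$. Put
$$D=\log(m/\varepsilon),\qquad\sigma=\varepsilon^{1/q}D^2,\qquad v(x)=\varepsilon\exp\Psi\big\{D-P\big((x-z)/\sigma\big)\big\}. \tag{5.4}$$
Then $v=me^{-P}$ where $P\le D-1$, and $v=\varepsilon$ where $P\ge D$. In both regions $\Delta v=0$. In the remaining region $v\le e\varepsilon$ and all derivatives of $P$ are $O(D)$. Hence
$$|\Delta v|\le C\varepsilon(D/\sigma)^q=CD^{-q}.$$
A profile made of such bumps in disjoint cells therefore has cost tending to zero with $\varepsilon$. Note also that $v\le em\,e^{-P}$ wherever $P\le D$.

**Proposition 2(i) and (ii).** Fix $P$ of degree $k$ and take $\varepsilon=n^{-q}(\log n)^{-4q}$. Then $D\sim q\log n$ and $n\sigma\asymp(\log n)^{-2}$. Pack $S$ with cells of length
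$$w=2\sigma\big(D^{1/k}+2D^{1/(2k)}\big),$$
so that $nw\to0$. In each cell place one bump (5.4). Draw its centre $z$ uniformly within distance $\sigma D^{1/(2k)}$ of the midpoint, independently across cells.

Since $P(t)<D$ implies $|t|\le D^{1/k}+C$, the profile equals $\varepsilon$ near the ends of each cell. Also $\int_Sv=O(D^{-1/k})$. Both parts of Lemma 1 therefore apply. On a cell $J$,
$$\int_J(v-\varepsilon)^2=\sigma m^2\Big\{\int e^{-2P}+o(1)\Big\},\qquad\int_J(v-\varepsilon)\le C\sigma .$$
The second bound gives $E(v(x)-\varepsilon)\le CD^{-1/(2k)}$, and so $\int_J\{E(v-\varepsilon)\}^2=o(\sigma)$. By (5.3), the average risk is at least
$$(1-o(1))\,\frac{m^2\int_Sf_0^2\ \int e^{-2P}}{2\,(q\log n)^{1/k}}. \tag{5.5}$$
Lemma 1(a) with $r\equiv1$ gives the lower bound in (i). For (ii), use Lemma 1(b), let $\eta\to0$, and take the supremum over $P$.

**Proposition 2(iii).** Truncating the estimators to $[0,Mf_0]$ can only reduce their risk. After truncation, the risks at two members $f,\tilde f$ of the class differ by at most $Cn\|f-\tilde f\|_1$.

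We construct regular functions $r_j$ and increasing sample sizes $n_j$, starting from $r_0\equiv1$. Given $r_{j-1}$, apply Lemma 1(a) with $\tau_j\ge j$. Take $\tau_j$ so large that every extension has $|d|\sup|\varphi|\le2^{-j-1}$ and changes the risk at each earlier $n_i$ by at most $2^{-j}\eta_{n_i}(\log n_i)^{-1/k}$. This is possible because the change in $L_1$ is at most $C\int_{\tau_j}^\infty|T|f_0$. By (5.5) and $\eta_n\to0$, there are $n_j$ and an extension $r_j$ with risk at least $2\eta_{n_j}(\log n_j)^{-1/k}$ at sample size $n_j$.

On any compact set, all late steps only add a term $\varphi^\top d$, and these vectors $d$ are summable. Hence $r_j$ converges locally, with all derivatives, to a smooth $r\le M$. It is at least $1/2$ on $I_0$. At any other point it equals $r_j$ for large $j$, so it is positive. Dominated convergence gives (2.1), and Fatou's lemma gives $B(r)\le Q$. The risk at $f_0r$ and sample size $n_j$ is at least $\eta_{n_j}(\log n_j)^{-1/k}$ for every $j$.

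**Proposition 3.** Use Lemma 1(a) with $r\equiv1$ and $\varepsilon=n^{-a}$. Take cells of length $w=4\sigma\sqrt D$. At the midpoint of cell $i$ place the bump (5.4) with $P(t)=t^2+\omega_i\zeta$, where $\zeta=c_1(n\sigma)^{-1/2}$. Since $a<q$, we have $\zeta\to0$.

Changing $\omega_i$ changes $\log v$ by at most $C\zeta$, and only where $v\le e^{1-t^2}$. On the cell, the squared Hellinger distance is therefore $O(\zeta^2\sigma)$ and the $L_1$ distance is $O(\zeta\sigma)$. The adjustment on $I_0$ adds $O(\zeta^2\sigma^2)$ to the squared Hellinger distance. The range $|t|\le1$ contributes at least $c\zeta^2\sigma$ to the squared $L_2$ distance. For small $c_1$, Assouad's lemma gives
$$R_n^a\ge c\,\zeta^2\sigma/w\ge c\,n^{a/q-1}(\log n)^{-5/2}.$$
Together with the bound from Proposition 1, this proves the lower bound.

**Proposition 4(ii).** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. For small $\delta$, put
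$$\psi(t)=t(1-t)\,\chi\Big(\frac{\log t}{\log\delta}\Big)\chi\Big(\frac{\log(1-t)}{\log\delta}\Big),\qquad0<t<1 .$$
Use Lemma 1(a), with cells of length $w=n^{-2}$. On cell $i$, rescaled to $(0,1)$, take $v=(\delta^2+\xi_i\psi)^p$, where the $\xi_i$ are independent and uniform on $\{0,1\}$.

Since $q\ge3$, $\psi^{(q)}$ vanishes unless $t$ or $1-t$ lies in $[\delta^2,\delta]$. For $t$ in this range, $|\psi^{(q)}|\le Ct^{1-q}/|\log\delta|$ and $\delta^2+\psi\le2t$. As $2p-2q\ge-1$, the cost is at most
$$\frac{Cw^{-2q}}{|\log\delta|^2}\int_{\delta^2}^\delta t^{2p-2q}dt\le\frac{Cw^{-2q}}{|\log\delta|}.$$
Choose $\delta=\delta_n$ so that this tends to zero. On the middle half of each cell $\operatorname{Var}v\ge c$, and (5.3) completes the proof. ∎

### 5.3 The upper bound in Proposition 2

**Lemma 2** *Let $k\ge2$ be even. Consider polynomials $P$ of degree at most $k+1$ with $0\le P\le D+1$ on $[-1,1]$ and $P(\pm1)\ge D$. Uniformly over these, as $D\to\infty$,*
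$$\int_{-1}^1e^{-2P}\le(\kappa_k+o(1))D^{-1/k}.$$

*Proof.* By compactness it suffices to consider sequences along which $P/D$ converges to a polynomial $\pi$. Then $\pi\ge0$ on $[-1,1]$ and $\pi(\pm1)=1$. Away from the zeros of $\pi$, the integral is exponentially small.

A zero $t_0\in(-1,1)$ has even multiplicity $j\le k$. Factor $P/D=P_1\gamma_D$, where $P_1$ is the real monic polynomial formed from the $j$ roots which tend to $t_0$. Then $\gamma_D\to\gamma=\pi/(t-t_0)^j$, and $\gamma(t_0)>0$. Thus $P_1\ge0$ in a neighbourhood of $t_0$, and hence on $\mathbb R$, because all its roots tend to $t_0$. After a change of scale, this neighbourhood contributes at most $\kappa_j(D\inf\gamma_D)^{-1/j}$, the infimum being taken over the neighbourhood. This is $o(D^{-1/k})$ if $j<k$.

If $j=k$, there is no other zero in $[-1,1]$ and $\gamma$ is affine. The conditions $\pi(\pm1)=1$ give
$$\gamma(t_0)=\frac12\Big\{\frac{1+t_0}{(1-t_0)^k}+\frac{1-t_0}{(1+t_0)^k}\Big\}\ge(1-t_0^2)^{(1-k)/2}\ge1 .$$
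Shrinking the neighbourhood proves the lemma. ∎

Let $B(r)\le n^{o(1)}$, which covers both (i) and (ii). Write $\Lambda=\log n$ and $h=\Lambda^2/n$. The histogram has integrated variance at most $1/(nh)=\Lambda^{-2}$. Its integrated squared bias is the sum over bins $J$ of $\inf_y\int_J(f-y)^2$.

Take $W=[1/\Lambda,c_0\log\Lambda]$, with $c_0$ so large that $\int_{W^c}f_0^2=O(1/\Lambda)$. On $W$ we have $x^qf_0^2\ge\Lambda^{-C}$ and $|(\log f_0)'|\le C\Lambda$. In particular $\int_W(\Delta r)^2\le n^{o(1)}$. Fix $\delta\in(0,1/4)$ and put
$$\ell=\log(M/r)\ge0,\qquad D=(q-2\delta)\Lambda,\qquad H=h\Lambda^2 .$$

Consider the components of $\{\ell<D\}$ in the interior of $W$. Call those shorter than $H$ *short pieces*. Cut the others into *long pieces* with lengths in $[H,2H]$. Call a piece $U$ *good* if $\int_U(\Delta r)^2\le n^\delta|U|$. The other pieces have total length at most $n^{-\delta+o(1)}$.

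On every piece $|\ell^{(q)}|\le e^D|\Delta r|$. On a good piece, a Taylor polynomial $P_U$ of $\ell$ of degree $q-1$ therefore satisfies, for large $n$,
$$\sup_U|\ell-P_U|\le|U|^qe^Dn^{\delta/2}\le n^{-\delta}. \tag{5.6}$$

On a good long piece, Markov's inequality for polynomials gives $|P_U'|\le CD/H$. So $\log f$ varies by $O(1/\Lambda)$ over any bin contained in such a piece, and these bins contribute $O(\Lambda^{-2})$ in total. The parts of good long pieces not covered by such bins have length at most $2h|W|/H=O(1/\Lambda)$.

For every other bin we bound the contribution by $\int_Jf^2$. Where $\ell\ge D$ we have $f\le Ce^{-D}$, and at most two short pieces touch $\partial W$. Since $f$ is bounded, the risk is at most
$$\int_\Sigma f^2+O(1/\Lambda),$$
where $\Sigma$ is the union of the good short pieces with $\ell=D$ at both ends.

By (5.6), Lemma 2 applies on each of these pieces, after rescaling, to $P_U+n^{-\delta}$. Moreover $f_0$ is constant on the piece up to a factor $1+o(1)$. Hence
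$$\int_\Sigma f^2\le\Big\{\frac{\kappa_k}2+o(1)\Big\}D^{-1/k}\,M^2\int_\Sigma f_0^2 .$$
In particular $\int_\Sigma f^2\to0$, and so $\int_\Sigma f_0f\to0$. Since $r$ is feasible in the definition of $A$,
$$M^2\int_\Sigma f_0^2=M\int_\Sigma f_0^2(M-r)+M\int_\Sigma f_0f\le A+o(1).$$
All estimates are uniform over the class. Letting $\delta\to0$ completes the proof. ∎

### 5.4 The upper bound in Proposition 1

We use the blocks $[2^{-j-1},2^{-j}]$ for $0\le j\le\log_2n$, and $[j,j+1]$ for $1\le j\le c_0\log n$. For large $c_0$, estimating $f$ by zero outside these blocks costs $O(1/n)$.

For a block $I$, let $L\le1$ be its length and put $F=\sup_If_0\le C$. Let $I^+$ be the union of $I$ and its two neighbours in the infinite system of blocks. On $I^+$ we have $f_0\asymp F$ and $x\ge L/2$. Therefore
$$E_I:=\int_{I^+}(\Delta r)^2\le\frac{CQ_I}{L^qF^2},\qquad\sum_IQ_I\le3Q, \tag{5.7}$$
where $Q_I$ is the part of $B(r)$ coming from $I^+$.

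We claim that in both cases of the proposition
$$\int_I(r^{(q)})^2\le C(E_I+L^{1-2q}). \tag{5.8}$$
For $p=1$ this is immediate. For $(q,p)=(2,\infty)$, let $\chi\ge0$ be smooth, supported in $I^+$ and equal to one on $I$, with $|\chi'|\le C/L$. Put $g=\log r$ and $Y=\int\chi^4r^2(g')^4$. Integration by parts and Hölder's inequality give
$$
\begin{aligned}
2Y=\int\chi^4(r^2)'(g')^3&=-3\int\chi^4r^2(g')^2g''-4\int\chi^3\chi'r^2(g')^3\\
&\le3(YE_I)^{1/2}+CY^{3/4}L^{-3/4}.
\end{aligned}
$$
Hence $Y\le C(E_I+L^{-3})$. Since $r''=\Delta r+r(g')^2$, (5.8) follows.

Cut $I$ into $K$ equal intervals, and take an orthonormal basis of the piecewise polynomials of degree less than $q$. Estimate the coefficient of $r$ on a basis function $\psi$ by $n^{-1}\sum_i\psi(X_i)/f_0(X_i)$. This is unbiased, with variance at most $C/(nF)$. Multiply the resulting estimate of $r$ by $f_0$. By Taylor's formula, (5.7) and (5.8), the risk on $I$ is at most
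$$C\{K^{-2q}L(Q_I+F^2)+FK/n\}.$$
With $K=\lceil(nL)^{1/(2q+1)}\rceil$, this is at most
$$Cn^{-2q/(2q+1)}\{Q_I+FL^{1/(2q+1)}\}+C/n .$$
The sum of $FL^{1/(2q+1)}$ over all blocks is finite, and there are $O(\log n)$ blocks. This proves the bound. ∎

### 5.5 The upper bounds in Propositions 3 and 4

We keep the blocks of Section 5.4 and now put $K=\lceil n^{1/(2q+1)}\rceil$. Let $\bar G(y)$ be $\min(M,e^y)$ or $\min(M,y_+^p)$, according to the link. This function is Lipschitz. We use adaptive partitions, in the spirit of Birman and Solomyak (1967), to establish the following property.

**(P)** *For each block there is a number $N_I\le CN/F$ such that every $r$ in the class has an approximation $\tilde r$ on $I$ with at most $N_I$ pieces and $F^2\int_I(r-\tilde r)^2\le CK^{-2q}$. On each piece, $\tilde r$ is either zero or $\bar G(P)$, where $\deg P<q$ and $|P|\le C\log n$.*

Property (P) implies that the minimax risk is at most
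$$C(\log n)^2(K^{-2q}+N/n). \tag{5.9}$$

To prove this, shrink each piece to a grid of mesh $L/n$ and put $\tilde r=0$ on the uncovered part. Round the coefficients of each polynomial, in the variable which maps its piece to $[0,1]$, to multiples of $1/n$. This adds $O(FN_I/n)$ to the squared error. It leaves a finite family $\mathcal G$ of candidates $f_0\tilde r$, bounded by $MF$, with $\log|\mathcal G|\le CN_I\log n$.

Let $\hat\phi$ minimize $\int_I\phi^2-2n^{-1}\sum_i\phi(X_i)$ over $\mathcal G$, the candidates being zero outside $I$. Let $\phi_*$ be the candidate closest to $f$ in $L_2(I)$, and let $\nu_n$ be the centred empirical measure. Then
$$\|\hat\phi-f\|^2\le\|\phi_*-f\|^2+2\nu_n(\hat\phi-\phi_*).$$
Since $f\le MF$ on $I$, Bernstein's inequality and a union bound give, with probability at least $1-e^{-t}$,
$$2\nu_n(\phi-\phi_*)\le\tfrac14\|\phi-\phi_*\|^2+CF(\log|\mathcal G|+t)/n\quad\text{for all }\phi\in\mathcal G .$$
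Consequently $E\|\hat\phi-f\|^2\le3\|\phi_*-f\|^2+CFN_I(\log n)/n$. Summing over the blocks gives (5.9).

**Proposition 3.** Put $\varepsilon=n^{-a}$ and $g=\log r$. From left to right, cut $I$ into intervals $J$ with $|J|^{2q-1}\int_J(g^{(q)})^2=1$, allowing a smaller value on the last one. By Hölder's inequality and (5.7), their number is at most
$$1+(L^{2q-1}E_I/\varepsilon^2)^{1/(2q)}\le1+C(F\varepsilon)^{-1/q}.$$
On each $J$, the Taylor polynomial of $g$ of degree $q-1$ about any point is within one of $g$. Fix one such polynomial, split $J$ into at most $q$ intervals on which it is monotone, and split again at a grid of mesh $L/K$.

On a resulting interval $U$, let $x_0$ be an endpoint at which that polynomial is largest. Then $r(x)\le e^2r(t)$ whenever $t$ lies between $x_0$ and $x$. Let $P$ be the Taylor polynomial of $g$ about $x_0$. Since $|g-P|\le1$,
$$|r(x)-\bar G(P(x))|\le e\,r(x)|g(x)-P(x)|\le e^3|U|^{q-1}\int_U|\Delta r| .$$
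The squared error on $U$ is thus at most $C|U|^{2q}\int_U(\Delta r)^2$, and (5.7) gives the accuracy required in (P). Also $|P|\le C\log n$. There are at most $C\{K+(F\varepsilon)^{-1/q}\}$ pieces, so (P) holds with $N=K+n^{a/q}$. The result follows from (5.9).

**Proposition 4(i).** We first show that for these links every bump has a cost.

**Lemma 3** *Let $q\in\{3,4\}$, $1\le p<q-1/2$ and $r=g^p$, where $g>0$ is of class $C^q$. Suppose that $x_1<x_2<x_3$, $g'(x_1)=g'(x_3)=0$ and $g(x_2)\ge2\max\{g(x_1),g(x_3)\}$. Then*
$$\int_{x_1}^{x_3}(\Delta r)^2\ge c\,r(x_2)^2(x_3-x_1)^{1-2q},$$
*where $c$ depends only on $p$ and $q$.*

*Proof.* We may take $x_2$ to maximize $g$ on $[x_1,x_3]$. Rescale so that $g(x_2)=1$ and the component of $\{g>1/2\}$ containing $x_2$ is $(0,1)$. It then suffices to bound $\mathcal E=\int_{x_1}^{x_3}g^{2p-2}(g^{(q)})^2$ from below. Suppose that $\mathcal E\to0$ along a sequence.

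Along a subsequence, $g$ converges in $C^{q-1}[0,1]$ to a polynomial of degree at most three. It has the form $\pi(t)=\frac12+t(1-t)\gamma(t)$, where $\gamma$ is affine, nonnegative on $[0,1]$ and not identically zero. After a reflection, $\gamma$ is nondecreasing. Then $\pi'\le-\gamma(1)<0$ on $[1,\infty)$, so $\pi$ has a zero $t_*>1$ with slope $-\lambda<0$.

Fix $t_1\in(1,t_*)$ and put $\eta=\pi(t_1)$. Starting from $0$, and for as long as $g\ge\eta/2$ within $[0,\min(t_1,x_3)]$, Taylor's formula shows that $g-\pi$ tends to zero in $C^{q-1}$. Eventually, therefore, $g$ stays above $\eta/2$ on this whole interval, and $g'<0$ on its part from $1$ onwards. Hence $x_3>t_1$, and $g\to\pi$ in $C^{q-1}[0,t_1]$.

Take $t_1$ so close to $t_*$ that eventually $g'(t_1)<-3\lambda/4$. Because $g'(x_3)=0$, there is a first point $t_2>t_1$ with $g'(t_2)=-\lambda/2$. Since $g(t_2)>0$,
$$g(t)\ge\lambda(t_2-t)/2\quad\text{on }[t_1,t_2],\qquad t_2-t_1\le4\eta/\lambda .$$
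Taylor's formula for $g'$ about $t_1$ and the Cauchy–Schwarz inequality now give
$$\frac\lambda4\le C\eta+\int_{t_1}^{t_2}(t_2-t)^{q-2}|g^{(q)}|\,dt\le C\eta+C\mathcal E^{1/2}\Big(\int_0^{4\eta/\lambda}t^{2q-2-2p}dt\Big)^{1/2},$$
where $C$ does not depend on $t_1$. The last integral is finite because $p<q-1/2$. Choosing $\eta$ small and then letting $\mathcal E\to0$ gives a contradiction. ∎

Consider the levels $y=2^j$, $j\in\mathbb Z$, with $y^p\ge K^{-q}$. Only $O(\log n)$ of them can be reached by $g$. Suppose that $g$ crosses the band $[y,2y]$ a total of $\nu$ times on $I$. Between successive visits to the top of the band which are separated by a visit to the bottom, $g$ has a local minimum of value at most $y$. Lemma 3 therefore applies on $\mu\ge\nu/2-2$ intervals with disjoint interiors. Their lengths sum to at most $L$, so convexity gives $E_I\ge cy^{2p}\mu^{2q}L^{1-2q}$. By (5.7),
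$$\nu\le4+C(Fy^p)^{-1/q}.$$
Summing over the levels, there are at most $C(\log n+KF^{-1/q})$ crossings in all.

Cut $I$ when $g$ first reaches a level, and afterwards whenever it reaches a level different from the last one. Cut also at a grid of mesh $L/K$. This gives at most $CK/F$ pieces. On each piece $U$, either $r\le CK^{-q}$, or $y/2\le g\le2y$ for some level $y$. In the first case put $\tilde r=0$.

In the second case, a Taylor polynomial $P$ of $g$ satisfies $|g-P|\le y^{1-p}\delta_U$, where
$$\delta_U^2=C|U|^{2q-1}\int_U(\Delta r)^2 .$$
If $\delta_U\le y^p$, then $|P|\le3y$ and $|r-\bar G(P)|\le C\delta_U$, and we put $\tilde r=\bar G(P)$. Otherwise $r\le C\delta_U$, and we put $\tilde r=0$. Either way the squared error on $U$ is at most $C|U|^{2q}\int_U(\Delta r)^2$.

By (5.7), property (P) holds with $N=K$, and (5.9) completes the proof. ∎
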